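# Tight Regret Bounds for Q-Learning in Markov Decision Processes with Exogenous Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

When part of the state evolves independently of the agent and the rest has known dynamics, Q-learning can update every controllable state and action from each observation. Maran, Salaorni and Restelli (2026) introduced this algorithm, ExAQ, with a regret bound of $\widetilde O(\sqrt{H^5S^\bullet K})$ for horizon $H$, $S^\bullet$ exogenous states and $K$ episodes. We show that this rate is tight, already with five controllable states and two actions. When $S^\bullet\ge H$, no nonincreasing learning-rate schedule improves it by more than logarithmic factors, even if tuned to $H$, $S^\bullet$ and $K$. On the hard instances, ExAQ is polynomially worse than optimistic Q-learning that ignores the exogenous structure. We also identify a missing factor $H$ in the original upper-bound proof and recover the stated rate for i.i.d. initial exogenous states.

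## 1. Introduction

Many control problems are driven by signals that the agent observes but cannot influence, such as prices, demand or rainfall. Maran et al. (2026) model them as Partially Controllable Markov Decision Processes (PCMDPs). Their model-free algorithm, Exogenous-Aware Q-Learning (ExAQ), acts greedily and applies each observed exogenous transition to all controllable states and actions.

Their upper bound, $\widetilde O(\sqrt{H^5S^\bullet K})$, and their lower bound, $\Omega(\sqrt{S^\bullet K})$, leave the dependence on the horizon open. There are good reasons to expect the upper bound to be loose. Its proof ignores variances, and variance-aware arguments save a factor $\sqrt H$ both for optimistic Q-learning (Jin et al., 2018) and for the value estimates of synchronous Q-learning (Li et al., 2024). The learning rate is also a free parameter.

We show that neither a finer analysis nor a better decreasing learning rate improves the general bound. Our contributions are the following.

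1. With its prescribed learning rate, ExAQ has regret $\widetilde\Omega(\sqrt{H^5S^\bullet K})$.
2. The same lower bound holds for every nonincreasing schedule when $S^\bullet\ge H$. Even for $S^\bullet=3$, every such schedule has regret $\widetilde\Omega(H^{9/4}\sqrt K)$.
3. We prove the matching upper bound by a new argument, since the original one yields only $\widetilde O(\sqrt{H^7S^\bullet K})$.

Section 2 recalls the framework, Section 3 states the results, and Section 4 discusses earlier work. The proofs are in Appendix A.

## 2. Framework Formulation

A PCMDP is a finite-horizon MDP with $A$ actions and states $s=(z,x)$. The controllable part $z$ takes $S^\diamond$ values and the exogenous part $x$ takes $S^\bullet$ values. At step $h$ the transition is

$$p_h(z',x'\mid z,x,a)=p_h^\diamond(z'\mid z,x,a)\,p_h^\bullet(x'\mid x).$$

The agent knows $p^\diamond$ and the rewards $r_h(s,a)\in[0,1]$, but not $p^\bullet$.

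**Agent's Regret.** Let $V_h^\pi$ and $V_h^\star$ be the value of policy $\pi$ and the optimal value. If episode $k$ starts at $s_1^k$ and uses policy $\pi_k$, the regret is

$$R_K=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

## 3. The Algorithm and Its Regret

**Algorithm Structure.** ExAQ takes a schedule $(\alpha_t)_{t\ge1}$ in $[0,1]$, with $\alpha_1>0$. Let $Q^k$ be its table after $k$ episodes, with $Q_h^0=H-h$, $V_h^k=\max_aQ_h^k(\cdot,a)$ and $V^k_{H+1}=0$. Episode $k$ is greedy for $Q^{k-1}$. Then, for each $h$, let $x=x_h^k$ and let $t$ count the visits to $(h,x)$, including this one. For all $z$ and $a$,

$$Q_h^k(z,x,a)=(1-\alpha_t)Q_h^{k-1}(z,x,a)+\alpha_t\Big[r_h(z,x,a)+\sum_{z'}p_h^\diamond(z'\mid z,x,a)V_{h+1}^{k-1}(z',x_{h+1}^k)\Big].\tag{1}$$

We call the bracket the *target*. Other entries are unchanged. The prescribed schedule is $\alpha_t=(H+1)/(H+t)$.

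**Theoretical Guarantees.** The proof of Theorem 2 of Maran et al. (Appendix B.3) reaches a recursion $y_h\le B+(1+1/H)y_{h+1}$ and concludes $y_1\le eB$. The recursion gives only $y_1=O(HB)$, so that argument yields $\sqrt{H^7S^\bullet K}$. The stated rate nevertheless holds for i.i.d. starts.

**Theorem 1.** *Let $H\ge2$. Suppose each initial exogenous state is drawn from a fixed law, independently of the past. The initial controllable states may be arbitrary. With the prescribed schedule and probability at least $1-\delta$,*

$$R_K=O\Big(\log H\,\sqrt{H^5S^\bullet K\log(HS^\bullet S^\diamond AK/\delta)}\Big).$$

The proof bounds the Bellman residual of $Q^k$ directly, by coupling the tables at two nearby times.

**Lower Bound.** Our main result shows that this rate cannot be improved.

**Theorem 2.** *There are absolute constants $c,K_0>0$ with the following property. Let $S^\bullet\ge3$, $K\ge\max\{K_0,H^4S^\bullet\}$, $L=\lceil100\ln K\rceil$ and $H\ge L^{15}$. For every nonincreasing schedule there is a PCMDP with a fixed initial state, $S^\diamond=5$, $A=2$ and deterministic $p^\diamond$ on which ExAQ satisfies*

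$$\mathbb E[R_K]\ge\frac{c}{L^{22}}\,\min\Big\{1,\frac{S^\bullet}{H}\Big\}^{1/4}\sqrt{H^5S^\bullet K}.$$

*For the prescribed schedule, the minimum can be replaced by $1$.*

The schedule may depend on $H$, $S^\bullet$ and $K$, and may eventually vanish. The condition $H\ge L^{15}$ excludes only the regime where powers of $H$ are themselves logarithmic factors.

The proof uses two instances, according to how quickly the schedule learns at counts of order $K/S^\bullet$.

*Fast schedules never complete an order.* The agent may place an order with a fair random payoff and cancel it at any of several steps before settlement. Postponing has a small cost. Noise inflates the learned value of postponing, so the order looks attractive only after lucky observations. Moreover, entries at different distances from settlement reflect different stretches of the data. Completing an order requires luck in all these stretches, so the agent keeps cancelling and paying.

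*Slow schedules act on old data.* The learning rate depends on visit counts, so more likely states reach the slow part of the schedule sooner. We pass the exogenous chain through a funnel whose width repeatedly halves. Each level doubles the factor by which information is delayed. The first decision then rests on very early, strongly inflated estimates.

Since $S^\diamond A=10$, algorithms for general MDPs apply to these instances at no extra cost. For $S^\bullet\ge H$ and large $K$, the rates on them compare as follows, up to logarithms.

| Algorithm | Uses the exogenous structure | Regret |
|---|---|---|
| MVP (Zhang et al., 2024) | no | at most $H^{3/2}\sqrt{S^\bullet K}$ |
| Q-learning with Bernstein bonuses (Jin et al., 2018) | no | at most $H^{2}\sqrt{S^\bullet K}$ |
| ExAQ, any nonincreasing schedule | yes | at least $H^{5/2}\sqrt{S^\bullet K}$ |

## 4. Related Works

Wan et al. (2024) characterize the minimax regret for i.i.d. exogenous inputs. Liang et al. (2026) analyze pure exploitation with Markov inputs. Pla et al. (2026) obtain optimal sample complexity by variance reduction for discounted problems with i.i.d. contexts and known dynamics. To our knowledge, the only earlier lower bound for ExAQ is the one implied by such algorithm-independent bounds, including that of Maran et al.

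The closest algorithm-specific result is due to Li et al. (2024). They show that synchronous Q-learning needs order $(1-\gamma)^{-4}\epsilon^{-2}$ iterations to estimate $Q^\star$, which corresponds to a value error of $H^2/\sqrt n$ after $n$ iterations. Like them, we use the overestimation effect of Thrun and Schwartz (1993). Our bound concerns the policy and is larger by $\sqrt H$. The harm that changing Bellman targets can do to a greedy policy is known for approximate value iteration (Scherrer and Lesner, 2012) and for fitted Q-iteration with function approximation (Xi and Xie, 2026).

Our upper bound uses three existing ideas. The coupling is the ballot argument of Cominetti et al. (2014) for Krasnosel'skiĭ–Mann iterations. Subtracting the averaged noise follows Bravo and Cominetti (2024). Lemma 4 is a total-variance argument (Azar et al., 2013), with related forms for inexact value functions in Li et al. and in Xi and Xie.

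## 5. Discussion and Conclusions

ExAQ removes the polynomial dependence on the controllable state space, but pays for it in the horizon. For $S^\bullet\ge H$, its prescribed schedule is already optimal among nonincreasing ones, up to logarithms.

**Limitations and Future Work.** The lower bound concerns ExAQ and does not cover other model-free methods or non-monotone schedules. For $S^\bullet<H$, our bounds for the best schedule differ by $(H/S^\bullet)^{1/4}$. Theorem 1 does not cover adversarial initial exogenous states. The logarithmic factors in Theorem 2 are large, so it describes growth rates and gives no prediction at practical horizons.

## A. Proofs and Regret Analysis

Write $S=S^\bullet$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### A.1. Results of General Interest

Besides the Azuma–Hoeffding, Bernstein and Paley–Zygmund inequalities, we use two standard facts.

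- **Freedman (1975).** If a martingale $M$ starts at zero, has increments bounded in absolute value by $R$, and has predictable variation $W$, then $\mathbb P(|M|\ge\sqrt{2\sigma^2y}+Ry,\ W\le\sigma^2)\le2e^{-y}$.
- **Berry–Esseen.** For independent fair signs $b_s$, the distribution function of $\sum_sa_sb_s/\|a\|_2$ is within $\|a\|_\infty/\|a\|_2$ of the standard normal one.

Following Jin et al., put $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$ for $i\ge1$, and $\alpha_t^0=\prod_{j=1}^t(1-\alpha_j)$. By (1), an entry updated $t$ times gives weight $\alpha_t^i$ to its $i$-th target and weight $\alpha_t^0$ to its initial value.

*Mark* each positive integer $i$ independently with probability $\alpha_i$. Then $\alpha_t^i$ is the probability that $i$ is the last mark in $[1,t]$. Let $\Lambda_t=\sum_{i=1}^t\alpha_i$. The number $M(v,t]$ of marks in $(v,t]$ has mean $\Lambda_t-\Lambda_v$, and Chernoff's bound gives

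$$\mathbb P(M(v,t]\ge j)\le e^{2(\Lambda_t-\Lambda_v)-j}.\tag{2}$$

### A.2. Regret Bound for ExAQ

Here $\alpha_k=(H+1)/(H+k)$ for all $k\ge0$. A *clock* is the Markov chain that moves from $k\ge1$ to $\ell-1$ with probability $\alpha_k^\ell$, for $1\le\ell\le k$, and stays at $0$. These probabilities sum to one because $\alpha_1=1$. We write $k'$ for the result of one move from $k$.

**Lemma 1.** *If $k_j$ is a clock after $j\le H$ moves from $k$, then $(\mathbb E\,\alpha_{k_j}^{H/2})^{2/H}\le4e\alpha_k$.*

*Proof.* For $\ell=k'+1$, Bernoulli's inequality gives

$$\mathbb P(\ell\le m)=\prod_{i=m+1}^k(1-\alpha_i)\le(\alpha_k/\alpha_m)^{H+1}.$$

Hence $\mathbb E(\alpha_\ell/\alpha_k)^{H/2}\le2$. Since $\alpha_{\ell-1}\le(1+1/H)\alpha_\ell$, each move multiplies the moment by at most $2\sqrt e$. ∎

**Lemma 2.** *Let $\alpha_k\le1/(16e)$. There is a Markovian coupling of two clocks started at $k'$ and $k$ in which they stay together once equal, and differ after $j<H$ moves with probability $O((j+1)^{-1/2})$.*

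*Proof.* From $m<n$, draw $n'$. If $n'<m$, set $m'=n'$. Otherwise draw $m'$ independently. This is a coupling because a move from $n$, conditioned on landing below $m$, has the law of a move from $m$.

Realize it with two independent markings $f_1>f_2>\cdots$ and $g_1>g_2>\cdots$ of $[1,k]$, with $k'=g_1-1$. Until they merge, the clocks after $i$ moves are $g_{i+1}-1$ and $f_i-1$. By Lemma 1, $f_j$ exists and exceeds $H+1$ except with probability $(8e\alpha_k)^{H/2}\le2^{-H/2}$.

If the clocks have not merged after $j$ moves, then $f_i\ge g_i$ for every $i\le j$ for which $g_i$ exists. So, scanning downward, the number of $f$-marks minus the number of $g$-marks stays nonnegative over the first $j-1$ sites carrying a mark. Given these sites, the increments are independent and symmetric in $\{0,\pm1\}$. Above $H+1$ we have $\alpha_i\le1/2$, so each increment is nonzero with probability at least $2/3$. Such a walk stays nonnegative with probability $O(j^{-1/2})$. ∎

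Let $\mu_h$ be the law of $x_h$, and ignore states of probability zero. Let $\iota$ be a large constant times $\log(HSS^\diamond AK/\delta)$. With $s'\sim p_h(\cdot\mid s,a)$ independent of $k'$, and the tables held fixed, define

$$g_h^k=r_h+\mathbb E_{s'}V_{h+1}^k(s'),\qquad \bar Q_h^k=\mathbb E_{k'}g_h^{k'},\qquad \xi_h^k=Q_h^k-\bar Q_h^k,$$

$$v_h^k=\operatorname{Var}_{k',s'}V_{h+1}^{k'}(s'),\qquad \theta_h^k=\alpha_k\iota/\mu_h(x).$$

All table entries lie in $[0,H]$.

**Lemma 3.** *With probability at least $1-\delta/2$, for all $h,s,a$ and $k\le K$,*

$$|\xi_h^k|\lesssim\sqrt{v_h^k\theta_h^k}+H\theta_h^k.$$

*Proof.* Fix $h,s,a$, drop them from the notation, and put $\mu=\mu_h(x)$. All union bounds are absorbed in $\iota$. Let $k_0$ be the last index with $\theta^{k_0}>1/16$. The claim is trivial for $k\le k_0$.

Let $I_\ell$ indicate a visit to $(h,x)$ in episode $\ell$, let $n_\ell=\sum_{i\le\ell}I_i$, and let $\hat g_\ell$ be the target. Define

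$$\rho_\ell=\frac{\mu\,\alpha_{n_{\ell-1}+1}}{\alpha_\ell},\qquad \zeta_\ell=\frac{I_\ell}{\mu}(\hat g_\ell-Q^{\ell-1})-(g^{\ell-1}-Q^{\ell-1}).$$

Since $\bar Q^\ell=(1-\alpha_\ell)\bar Q^{\ell-1}+\alpha_\ell g^{\ell-1}$, equation (1) gives

$$\xi^k=\Big(\sum_{\ell=1}^{k_0}\alpha_k^\ell\Big)\xi^{k_0}+\sum_{\ell>k_0}\alpha_k^\ell\big[\rho_\ell\zeta_\ell+(\rho_\ell-1)(g^{\ell-1}-Q^{\ell-1})\big].\tag{3}$$

Lemma 1 gives $\sum_\ell\alpha_k^\ell\theta^{\ell-1}\lesssim\theta^k$. As $\theta^{\ell-1}>1/16$ for $\ell\le k_0$, the first term is $O(H\theta^k)$.

By Bernstein's inequality, $|n_{\ell-1}-\mu(\ell-1)|\le\sqrt{2\mu\ell\iota}+\iota$ for all $\ell\le K$. Since $1/\rho_\ell=(H+1+n_{\ell-1})/(\mu(H+\ell))$, this implies $|1/\rho_\ell-1|\le2\theta^\ell+\sqrt{\theta^\ell}$. For $\ell>k_0$, therefore, $\rho_\ell\le2$ and $|\rho_\ell-1|\le3\sqrt{\theta^\ell}$.

Put $e_\ell=\mathbb E_{s'}(r+V_{h+1}^{\ell-1}(s')-Q^{\ell-1})^2$ and $\bar e=\sum_{\ell>k_0}\alpha_k^\ell e_\ell$. The $\zeta_\ell$ are martingale differences, bounded by $2H/\mu$, with conditional variance at most $e_\ell/\mu$. Also $\alpha_k^\ell\le\alpha_k$.

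Apply Freedman's inequality to the $\zeta$-sum in (3), with $\rho_\ell$ truncated at $2$ and a dyadic grid of variance levels. Apply Cauchy–Schwarz to the remaining sum, using $(g^{\ell-1}-Q^{\ell-1})^2\le e_\ell$. We obtain

$$|\xi^k|\lesssim\sqrt{\bar e\,\theta^k}+H\theta^k.\tag{4}$$

In particular, $|\xi^k|\lesssim H\sqrt{\theta^k}$ for every $k$.

Define $\tilde e_\ell$ like $e_\ell$, with $\bar Q^{\ell-1}$ in place of $Q^{\ell-1}$. For $\ell>k_0$ we have $\alpha_\ell\le1/2$, so the variance formula for a mixture gives $v^\ell\ge(1-\alpha_\ell)v^{\ell-1}+\alpha_\ell\tilde e_\ell/2$. Thus $\sum_{\ell>k_0}\alpha_k^\ell\tilde e_\ell\le2v^k$. Since $e_\ell\le2\tilde e_\ell+2(\xi^{\ell-1})^2$, we get $\bar e\lesssim v^k+H^2\theta^k$. Substitute this in (4). ∎

From now on the tables are fixed and satisfy Lemma 3.

**Lemma 4.** *Let $(k_j,s_j,a_j)$ be an adapted process in which, given the past, $k_{j+1}$ is a clock move from $k_j$ and independently $s_{j+1}\sim p_j(\cdot\mid s_j,a_j)$. Write $\xi_j,v_j,\theta_j$ for the values along it. Let $I$ be an interval of steps, $B$ an event known at its first step, and $\Theta=\mathbb E[\mathbf 1_B\sum_{j\in I}\theta_j]$. Then*

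$$X:=\mathbb E\Big[\mathbf 1_B\sum_{j\in I}|\xi_j|\Big]\lesssim H\sqrt{\mathbb P(B)\Theta}+H\Theta.$$

*Proof.* The process $Y_j=H-V_j^{k_j}(s_j)\in[0,H]$ satisfies $\mathbb E_jY_{j+1}\ge Y_j-|\xi_j|$. Hence $\mathbb E_jY_{j+1}^2\ge Y_j^2+v_j-2H|\xi_j|$. Summing gives

$$\Sigma:=\mathbb E\Big[\mathbf 1_B\sum_{j\in I}v_j\Big]\le H^2\mathbb P(B)+2HX.$$

Lemma 3 and Cauchy–Schwarz give $X\lesssim\sqrt{\Sigma\Theta}+H\Theta$. Solve for $X$. ∎

*Proof of Theorem 1.* Let $\mathcal R_h^k=\mathbb E_{x\sim\mu_h}\max_{z,a}|Q_h^k-g_h^k|$. We claim that if $HS\iota\alpha_k\le1/(16e)$, then

$$\mathcal R_h^k\lesssim H\log H\sqrt{S\iota\alpha_k}.\tag{5}$$

Draw $x_h\sim\mu_h$, take the maximizing $(z_h,a_h)$, and run the MDP. At step $h+1$, start the coupled clocks $(m_j,n_j)$ of Lemma 2 from $(k',k)$. At each step $j>h$, choose the action maximizing $|Q_j^{m_j}-Q_j^{n_j}|(s_j,\cdot)$, and call the maximum $D_j$. Then $D_{H+1}=0$ and

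$$\mathcal R_h^k\le\mathbb E|\xi_h^k|+\mathbb ED_{h+1},\qquad D_j\le\mathbf 1\{m_j\ne n_j\}\big(|\xi_j^{m_j}|+|\xi_j^{n_j}|\big)+\mathbb E_jD_{j+1}.$$

Lemma 3 bounds $\mathbb E|\xi_h^k|$ by $O(H\sqrt{S\iota\alpha_k})$.

Group the later steps into dyadic blocks $d\le j-h<2d$. A block contributes only on $B=\{m_{h+d}\ne n_{h+d}\}$, and $\mathbb P(B)\lesssim d^{-1/2}$. For either clock, Hölder's inequality and Lemma 1 give

$$\mathbb E[\mathbf 1_B\alpha_{k_j}]\lesssim\alpha_k\mathbb P(B)^{1-2/H}\lesssim\alpha_kd^{-1/2}.$$

The exogenous path is independent of the clocks, and $\mathbb E[1/\mu_j(x_j)]\le S$. Thus $\Theta\lesssim\sqrt d\,S\iota\alpha_k$. By Lemma 4, each block contributes $O(H\sqrt{S\iota\alpha_k})$, which proves (5).

For the policy $\pi$ greedy for $Q^k$, telescoping gives

$$V_1^\star-V_1^\pi\le\sum_h\mathbb E_{\pi^\star}[g_h^k-Q_h^k]+\sum_h\mathbb E_\pi[Q_h^k-g_h^k].$$

So the conditional expected regret of episode $k+1$ is at most $2\sum_h\mathcal R_h^k\lesssim H^2\log H\sqrt{S\iota\alpha_k}$. If the condition for (5) fails, the trivial bound $H$ gives the same estimate for the regret. Finally, use $\sum_{k<K}\sqrt{\alpha_k}\lesssim\sqrt{HK}$ and Azuma's inequality. ∎

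### A.3. Proof of the Lower Bound

Assume the hypotheses of Theorem 2, with $K$ large. Put $\varepsilon=K^{-5}$ and note that $e^{-L}\le K^{-100}$. "With high probability" means with probability $1-O(1/K)$. Let $N=2^q$ be the largest power of two with $3N\le S$, and let $n=\lfloor K/(4N)\rfloor\ge K/(2S)$.

**Normalization.** Subtract from $Q$ the table that ExAQ would learn from the same exogenous data with constant reward $1/2$. That table does not depend on $(z,a)$, so greedy actions are unchanged. The difference obeys (1) with rewards $r-1/2$ and zero initialization. We may therefore use rewards in $[-1/2,1/2]$ and $Q^0=0$. Unspecified rewards are zero, and unspecified transitions leave the state unchanged.

**Traces.** Suppose the visits to $(h,x)$ up to episode $k$ occur in episodes $k_1<\dots<k_t$. A *trace* at $(h,x,k)$ moves to $(h+1,x_{h+1}^{k_i},k_i-1)$ with probability $\alpha_t^i$, and dies with probability $\alpha_t^0$. By (1), an entry is the expectation, over this move, of the reward plus the value at the new position. Death contributes zero.

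A *corridor* is a run of steps in which the exogenous state does not change. All its steps have the same visits, so $i$ moves take the trace to just before the $i$-th last mark of a single marking.

**Tracks.** Both instances send the exogenous chain to one of $N$ identical *tracks*, chosen uniformly. The exogenous state then consists of the track and a symbol $b\in\{0,\pm1\}$. At designated *coin steps*, $b$ is a fresh random variable, and elsewhere $b=0$. On a track we measure time by the number of visits to that track. A trace moving from time $t$ to time $t'$ *spends* $\Lambda_t-\Lambda_{t'}$.

**Lemma 5.** *Suppose a trace enters a step of a track at time $t$, with a symbol of probability $\pi$, and $0<y\le\Lambda_t$. Given its past, and averaging over the coins, it survives the next move and spends at most $y+1$ with probability at least $1-e^{-\pi y}$.*

*Proof.* Take the largest $v$ with $\Lambda_t-\Lambda_v\ge y$. This difference is at most $y+1$. The coins of this step in visits $(v,t]$ are independent of the trace's past. If visit $s$ shows the given symbol, the symbol's count is at most $s$, so the rate used is at least $\alpha_s$. The probability of no mark is thus at most $\prod_{s=v+1}^t(1-\pi\alpha_s)\le e^{-\pi y}$. ∎

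#### A.3.1. Fast schedules

**Proposition 6.** *If an integer $u$ satisfies $H^3\le u\le n$ and $u\alpha_{2u}\ge H/L^3$, then on some instance $\mathbb E R_K\gtrsim S\sqrt{H^5u}/L^{22}$.*

*Proof.* Since $\alpha_u/\alpha_{2u}\le K<1.01^{2L}$, there is an interval $\mathcal T=(t_-,t_+]\subset(u,2u]$ of length $\lfloor u/(2L)\rfloor$ on which

$$\alpha\le\alpha_s\le1.01\alpha,\qquad\text{where }\alpha:=\alpha_{t_+}\ge H/(uL^3).$$

Step 1 leads to a uniform track. Each track receives more than $2u$ visits with probability at least $1/2$, independently of the coins. It therefore suffices to build a track on which, for every $t$ in the second half of $\mathcal T$, the greedy policy after $t$ visits has expected suboptimality

$$\gtrsim\sqrt{H^5/u}\,/L^{21}.\tag{6}$$

**The instance.** First suppose $\alpha\le L^{-10}$. Set

$$G_0=\lfloor H/L^5\rfloor,\qquad \eta=G_0\sqrt{H/(uL^3)},\qquad G=\eta/\sqrt\alpha\le G_0,$$

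$$d=100L^3,\qquad m=L^6,\qquad J=\Big\lfloor\frac{G_0}{d+1}\Big\rfloor,\qquad \gamma=\frac{\eta}{40m},\qquad\varphi=K^{-3}.$$

Then $K^{-1/2}\le\gamma\le\eta\le1/4$ and $J\ge2m+2$.

The controllable states are *open* (the initial one), *closed*, *won* and *lost*. There are $J$ rounds. Each has $d$ checks, numbered $d,\dots,1$, followed by a coin step with a fair sign.

- At a check, an open agent may *keep*, paying $\varphi$, or *cancel*, becoming closed.
- At the coin step, open becomes won if the sign is $+1$ and lost otherwise. Closed pays $\gamma$ and becomes open.
- After the last round, won and lost receive $G/(2G_0)$ and $-G/(2G_0)$ per step for $2G_0$ steps.

Keeping throughout the first round has value $-d\varphi$. A policy that cancels in each of the first $\lfloor J/2\rfloor$ rounds has value at most $-\gamma\lfloor J/2\rfloor$. Its suboptimality is at least $\gamma J/3$, which satisfies (6). We show that the greedy policy does this with high probability.

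Let $b_{j,s}$ be the coin of round $j$ in visit $s$. Put $w=\lceil L/\alpha\rceil$, $W=\lceil3d/\alpha\rceil$, and

$$X_j^t=G\sum_{s=t-w+1}^t\alpha_t^sb_{j,s},\qquad\lambda=2\eta\sqrt{\ln L},\qquad\lambda'=\lambda+\eta/10.$$

Since $\alpha|\mathcal T|\ge H/(3L^4)$, we have $(m+2)W\le|\mathcal T|/2$. Below, $t\le t_+$ throughout.

**Step 1: tails of the noise.** For $t\ge t_-+w$, comparison with geometric series gives $0.49\eta^2\le\operatorname{Var}X_j^t\le0.52\eta^2$. The normal tail at $\lambda'/(0.7\eta)$ is at least $3L^{-5}$, and the Berry–Esseen error is at most $2\sqrt\alpha\le2L^{-5}$. Hence

$$\mathbb P(X_j^t\ge\lambda')\ge L^{-5}.\tag{7}$$

For any interval $I$ of at most $41L^2/\alpha$ such times, we also have

$$\mathbb P\Big(\max_{t\in I}X_j^t>\lambda\Big)\le1/e.\tag{8}$$

To see this, split $I$ into at most $900L^2$ pieces $[t_1,t_2]$ of length at most $1/(20\alpha)$. On a piece, start all the sums at $t_1-w+1$, which changes them by at most $Ge^{-L}$. Multiplied by $\prod_{s=t+1}^{t_2}(1-\alpha_s)\ge0.94$, they become the partial sums of one series of independent signs, with variance at most $0.52\eta^2$. The maximal Hoeffding inequality bounds the probability for one piece by $\exp(-(0.9\lambda)^2/(1.04\eta^2))\le L^{-3}$. A union bound gives (8).

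**Step 2: entries at the last check.** Let $O_j^t$ and $C_j^t$ be the entries of keep and cancel at check 1 of round $j$, and let $U_j^t=\max\{O_j^t,C_j^t\}$.

A trace started at a coin step needs at most $3G_0$ moves to cross the payout, and $3G_0(L+1)\le H/L^3\le\Lambda_u$. By Lemma 5, at times $t\ge u$ the entry of open with sign $b$ differs from $bG$ by at most $H^2e^{-L/2}$ in expectation. By Markov's inequality and a union bound, all these errors are at most $\varepsilon$ with high probability. Consequently,

$$|O_j^t-X_j^t|\le2\varphi\qquad(t\ge t_-+w).\tag{9}$$

Next, follow a trace for $d+1$ moves from check 1 of round $j<J$, at a time $t\ge t_-+W$. Apply Lemma 5 to the first two moves and Bernstein's inequality to the marks of the following corridor. The trace reaches check 1 of round $j+1$ at a time in $[t-W,t]$, except with probability $2e^{-L/2}$. With high probability, the failure probability given the coins is at most $\varepsilon$ for all $j,t$.

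Let $\nu_j^t$ be the law of the arrival time given the coins, with the failure mass moved to $t$. It depends only on the coins of round $j$. Evaluating keep at the intermediate checks, and using $d\varphi+H\varepsilon\le\gamma$, gives

$$C_j^t\ge\sum_v\nu_j^t(v)\,U_{j+1}^v-2\gamma.\tag{10}$$

**Step 3: cancelling is overvalued.** For $t\ge t_-+iW$ and $j+i\le J$, define

$$Z_{j,0}^t=1,\qquad Z_{j,i}^t=\mathbf 1\{X_j^t<\lambda'\}\sum_v\nu_j^t(v)Z_{j+1,i-1}^v.$$

Different rounds have independent coins, so (7) gives $\mathbb EZ_{j,m}^t\le(1-L^{-5})^m\le e^{-L}$. When (9) and (10) hold, induction on $i$ gives

$$U_j^t\ge\lambda'-2\gamma i-HZ_{j,i}^t.$$

The case $i=0$ follows from $U_j^t\ge-H/2$. For the inductive step, use (9) if $X_j^t\ge\lambda'$ and (10) otherwise.

With high probability, $HZ_{j,m}^t\le\varepsilon$ for all $j,t$. Since $2\gamma m=\eta/20$, one more use of (10) gives $C_j^t\ge\lambda+2\varphi$. With (9),

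$$O_j^t-C_j^t\le X_j^t-\lambda\qquad\big(j\le J/2,\ t\ge t_-+(m+1)W\big).\tag{11}$$

**Step 4: every order is cancelled.** Fix $j\le J/2$ and $t\ge t_-+(m+2)W$. Let $D_i^v$ be the entry of keep minus that of cancel, at check $i$ and time $v$. At each check the entries of closed equal the entry of cancel. Therefore

$$D_{i+1}^v=\sum_{s=1}^v\alpha_v^s\big((D_i^{s-1})^+-\varphi\big).$$

Let $T_i$ be the time of a trace after $i$ corridor moves from $t$. Iterate the identity, keeping only the first fee. Since $\sum_{s\ge1}\alpha_t^s\ge1/2$,

$$D_{i+1}^t\le\mathbb E_{T_i}(D_1^{T_i})^+-\varphi/2.$$

By Bernstein's inequality for the marks, for $i<d$ the time $T_i$ lies in

$$I_i=\{v\le t:\ |\Lambda_t-\Lambda_v-i|\le20L^2\}\subset[t-W,t]$$

except with probability $2e^{-L}$. If $X_j^v\le\lambda$ throughout $I_i$, then (11) gives $D_{i+1}^t\le2He^{-L}-\varphi/2<0$, and the greedy policy cancels.

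Take $i=50L^2\ell$ for $\ell=1,\dots,L$. The corresponding maxima of $X_j$ depend on disjoint sets of coins. By (8), all of them exceed $\lambda$ with probability at most $e^{-L}$. A union bound over rounds proves (6).

**Step 5: the case $\alpha>L^{-10}$.** Use one round with one check and no fees. Take $G=G_0/2$, $\Delta=G\sqrt\alpha/8$, and total payouts $\pm G-\Delta$. The entry of cancel is zero. As in Step 2, the entry of keep is within $2\varepsilon$ of $X_1^t-\Delta$ with high probability.

The last $\lceil1/\alpha\rceil$ weights sum to at least $1-1/e$, so $\operatorname{Var}X_1^t\ge G^2\alpha/6$. Paley–Zygmund and symmetry give $\mathbb P(X_1^t\ge G\sqrt\alpha/5)\ge3/32$. On this event the agent keeps and loses $\Delta\gtrsim H/L^{10}$. Since $u\ge H^3$, this implies (6). ∎

#### A.3.2. Slow schedules

Put $f=\min\{1,\sqrt{S/H}\}$ and $u_0=\lfloor fn/4\rfloor$.

**Proposition 7.** *If $\Lambda_{2n}-\Lambda_{u_0}\le H/L^2$, then on some instance $\mathbb ER_K\gtrsim\sqrt{fH^5SK}/L^6$.*

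*Proof.* **The instance.** Set $J=G=\lfloor H/L^3\rfloor$ and $p=1/(2J)$. A penalty $\Delta\le G$ will be chosen at the end. The controllable states are *safe*, $+$, $-$, *won* and *lost*. An episode has five parts.

1. **Decision.** At step 1 the agent chooses safe, which is absorbing with zero reward, or *risky*, which earns $K^{-3}$ and leads to $+$.
2. **Funnel.** Draw $y$ uniformly from $\{0,\dots,N-1\}$. For $i=0,\dots,q$, the exogenous state is $\lfloor y/2^i\rfloor$ throughout a corridor of $\lfloor H/L\rfloor$ steps.
3. **Bets.** The chain enters a fresh uniform track and crosses a corridor of $\lceil H/32\rceil$ steps. Then come $J$ rounds of two steps. In the first, an agent in state $+$ chooses its next state in $\{+,-\}$. The second is a coin step with $\mathbb P(b=1)=\mathbb P(b=-1)=p/2$. If $b=0$, the agent returns to $+$. Otherwise it becomes won if it chose the sign of $b$, and lost if not.
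4. **Payout.** For $2G$ steps, won receives $1/2$ and lost receives $-1/2$. This ends before step $H/4$.
5. **Penalty.** In each of the last $2G$ steps, every state except safe pays $\Delta/(2G)$.

All bets are fair, so every policy choosing risky has value $K^{-3}-\Delta$.

**Step 1: decomposition.** The penalty is common to all non-safe states. Hence the learned value of $+$ at the entrance of a track, at time $t$, has the form $B^t-\Delta\psi^t$. Here $B^t$ is the value learned when $\Delta=0$, and $\psi^t\in[0,1]$. Neither depends on $\Delta$.

To reach the penalty, a trace must cross a corridor of at least $H/2$ steps. By (2),

$$\psi^t\le\varepsilon\qquad\text{if }\Lambda_t<H/8.\tag{12}$$

When $\Delta=0$, the entries of won and lost are opposite. At the coin step of round $j$, let $\omega_j^t(b)$ be the entry of won with symbol $b$, and let $C_j^t$ be the common entry of $\pm$ with symbol $0$. The value of $+$ at the betting step is

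$$B_j^t=\sum_{s=1}^t\alpha_t^s\mathbf 1\{b_{j,s}=0\}\,C_j^{s-1}+\Big|\sum_{s=1}^t\alpha_t^sb_{j,s}\,\omega_j^{s-1}(b_{j,s})\Big|.\tag{13}$$

Backward induction gives $0\le B^t\le G$.

**Step 2: early values are inflated.** Put

$$t_*=2u_0/N+L,\qquad m=\max\{2J,\lceil64t_*/H\rceil\},\qquad\beta=\frac{JG}{15}\sqrt{p/m}.$$

We claim that

$$\mathbb EB^t\ge\beta\qquad\text{if }t\le t_*\text{ and }\Lambda_t\ge H/8.\tag{14}$$

First consider a trace started at a coin step at a time $v$ with $\Lambda_v\ge H/64$. It needs at most $4J$ moves to cross the payout. Except with probability $e^{-L}$, it meets at most $L$ nonzero symbols. Apply Lemma 5 with $y=2JL$ at those symbols and $y=L$ elsewhere. The total allowed spending is at most $3H/L<H/64$. Thus $\mathbb E|G-\omega_j^v(b)|\le H^2e^{-L/2}$.

Now call a time $v$ *good* if $\Lambda_v\ge H/32$ and $\alpha_v\ge1/m$. At such a time the last $m$ weights $\alpha_v^s$, padded with zeros if $v<m$, sum to at least $1/2$. Dropping the other terms and averaging over permutations, Jensen's inequality gives

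$$\mathbb E\Big|\sum_s\alpha_v^sb_{j,s}\Big|\ge\frac1{2m}\mathbb E\Big|\sum_{s=1}^mb_{j,s}\Big|\ge\frac14\sqrt{p/m}.$$

The last step is Hölder's inequality: the sum has second moment $mp\ge1$ and fourth moment at most $4(mp)^2$. The total weight of indices $s$ with $\Lambda_{s-1}<H/64$ is at most $e^{-L}$. So, at a good time, the absolute value in (13) has expectation at least $(G/5)\sqrt{p/m}$.

Since $B_{j+1}$ is independent of the coins of round $j$, we may take expectations in (13) and iterate. This expresses $\mathbb EB^t$ as the expected sum of these expected absolute values along a trace, stopped at its first nonzero symbol. With probability at least $1/3$, all of the following hold:

- the initial corridor spends between $H/64$ and $H/16$, by Bernstein's inequality;
- every move through the rounds spends at most $L+1$, by Lemma 5;
- all symbols met are zero, as $pJ=1/2$.

Every betting step is then reached at a time $v$ with $\Lambda_v\ge H/32$. By monotonicity, $\alpha_v\ge(\Lambda_t-\Lambda_v)/t\ge H/(64t_*)\ge1/m$. All $J$ times are good, which proves (14).

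Since $N>S/6$, we have $t_*\le5fK/S^2+L$. Using $f^2\le S/H$ and $K\ge H^3S$,

$$\beta\gtrsim L^{-5}\min\big\{H,\ H^2S/\sqrt{fK}\big\}\ge L^{-5}\sqrt{fH^5S/K}.\tag{15}$$

**Step 3: the funnel transmits only early values.** Let $k_i=nN/2^i$ for $i\le q$, and $k_{q+1}=u_0$. Each state of corridor $i$ has probability $2^i/N$. By Chernoff bounds, the following event $\mathcal E$ has high probability:

- for $i<q$, every state of corridor $i$ has at most $2n$ visits after $k_i$ episodes and at least $n/4$ visits after $k_{i+1}$ episodes;
- every track has at most $t_*$ visits after $u_0$ episodes.

On $\mathcal E$, visits to a state of corridor $i$ during episodes $(k_{i+1},k_i]$ have counts in $(u_0,2n]$. This also holds for $i=q$, where the count is the episode number. These visits therefore carry at most $H/L^2$ marks in expectation.

By (2), a trace entering corridor $i$ at an episode at most $k_i$ dies or leaves at an episode at most $k_{i+1}$, except with probability $\exp(2H/L^2-\lfloor H/L\rfloor)$. Summing over corridors, a trace entering the funnel at an episode at most $nN$ reaches a track at a time exceeding $t_*$ with probability at most $\varepsilon$.

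**Step 4: choice of the penalty.** Fix $1\le k\le nN$. Start a trace at step 1 after $k$ episodes, and condition on its surviving the first move. Let $w_{i,t}$ be the probability that it enters track $i$ at time $t$. These weights and $\mathcal E$ are independent of the coins. The entry of safe is zero, and the entry of risky is a positive multiple of

$$K^{-3}+\sum_{i,t}w_{i,t}\big(B^{t}(i)-\Delta\psi^{t}(i)\big),\tag{16}$$

where $(i)$ indicates the track.

Let $Y_k$ be the $w$-weighted average of $B^t(i)$ over the pairs with $t\le t_*$ and $\Lambda_t\ge H/8$. Set $Y_k=G$ if their total weight is zero. Then $0\le Y_k\le G$, and (14) gives $\mathbb E[Y_k\mathbf 1_{\mathcal E}]\ge\beta/2$.

On $\mathcal E$, Step 3 and (12) show that the other pairs contribute at least $-2H\varepsilon>-K^{-3}$ to (16). So the agent chooses risky in episode $k+1$ whenever $\mathcal E$ holds and $Y_k\ge\Delta$.

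Let $\mathcal D=\{G2^{-i}:i\ge0\}\cap[\beta/8,G]$, which has at most $L$ elements. Pointwise,

$$Y_k\le\beta/4+2\sum_{\Delta\in\mathcal D}\Delta\,\mathbf 1\{Y_k\ge\Delta\}.$$

Neither $Y_k$ nor $\mathcal E$ depends on $\Delta$. Hence some $\Delta\in\mathcal D$ satisfies

$$\Delta\sum_{k=1}^{nN}\mathbb P(\mathcal E,\ Y_k\ge\Delta)\ge\frac{nN\beta}{8L}.$$

Each risky episode loses at least $\Delta/2$, and $nN\ge K/8$. Now apply (15). ∎

#### A.3.3. Proof of Theorem 2

If $\Lambda_{2n}-\Lambda_{u_0}\le H/L^2$, Proposition 7 gives the claim, since $\sqrt f=\min\{1,S/H\}^{1/4}$.

Otherwise, cover $(u_0,2n]$ by at most $L/2$ intervals $(2u,4u]$, where $u$ is a power of two and $u_0/4<u<n$. The rates on one of them sum to at least $2H/L^3$, so $u\alpha_{2u}\ge H/L^3$ by monotonicity. Also $u\ge fK/(40S)\ge H^3$. Proposition 6 gives

$$\mathbb ER_K\gtrsim S\sqrt{H^5u}/L^{22}\gtrsim\sqrt{fH^5SK}/L^{22}.$$

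For the prescribed schedule, $n\alpha_{2n}\ge H/3$. Proposition 6 then applies with $u=n$ and gives the bound without the factor $\sqrt f$. ∎
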